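\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{The HODLR3D rank theorem: An elementary proof\\
for the Laplace kernel in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the rank theorem of
Kandappan, Gujjula and Ambikasaran on which HODLR3D matrices are based. The
theorem bounds the numerical rank of the $1/r$ interaction between $N$
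uniformly located charges in a cube and targets in a second cube, which is
either well separated from the first or shares a vertex, an edge or a face with
it. Our proof consists of one elementary integral, a finite geometric sum and a
count of octree cubes. It uses no spherical harmonics, no infinite series and
no approximation theorem, and it treats the three kinds of neighbors together.
Under the same hypotheses, it also lowers the power of the logarithm in the
rank bound from $2$ to $4/3$ for a shared edge, and from $2$ to $2/3$ for a
shared face.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fast methods for $N$-body problems, such as the Treecode~\cite{BH}, the Fast
Multipole Method~\cite{GR87,GR97} and hierarchical matrices~\cite{H99}, replace
the interaction between two distant clusters by a matrix of low rank.
Hackbusch, Khoromskij and Kriemann~\cite{HKK} showed that adjacent clusters can
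be compressed too in one dimension, and planar versions were developed
in~\cite{Xia,H2D}. In three dimensions, Kandappan, Gujjula and
Ambikasaran~\cite{H3D} bounded the rank of the Laplace interaction for every
relative position of two cubes in one level of an octree. Their bound for a
shared vertex is polylogarithmic in $N$. It justifies the HODLR3D format, which
compresses the vertex-sharing and the well-separated blocks.

The proof in~\cite{H3D} quotes the multipole expansion and its error bound,
which are usually derived from the generating function of the Legendre
polynomials and the addition theorem for spherical harmonics~\cite{BG}. It then
goes through four configurations. Each kind of neighbor has its own
subdivision and enclosing spheres, and its own sequence of tolerances, which is
summed over the levels. Khan, Kandappan and Ambikasaran~\cite{KKA} treat
general kernels in any dimension by tensor Chebyshev interpolation, quoting an
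error bound on Bernstein ellipses. Singh and Ambikasaran~\cite{SA} extend that
analysis to random particles. In three dimensions, interpolation of order $p$
takes about $p^3$ terms. It therefore gives a cubed logarithm for
well-separated and vertex-sharing cubes, where the theorem of~\cite{H3D} has a
squared one.

We write $1/r$ as an average of Cauchy kernels $1/(a-b)$ over an angle. The
finite geometric sum for $1/(a-b)$ then supplies both the error and the rank.
Its remainder is explicit, and its $k$th term involves the source only through
a trigonometric polynomial of degree at most $k$. Hence $p$ terms have rank at
most $1+3+\dots+(2p-1)=p^2$.

The ingredients are known, and our contribution is the short route that they
give to the theorem. The angular average is a classical instance of Whittaker's
representation of harmonic functions~\cite{W03}, \cite[\S18.3]{WW}, and it
underlies the plane-wave expansions of~\cite{GR97}. The geometric sum is the
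basis of the planar Fast Multipole Method~\cite{GR87}. Webb~\cite{Webb} also
obtains low-rank bounds by superposing Cauchy kernels, in his case through
Cauchy's integral formula. We keep from~\cite{H3D} the refinement towards the
common boundary, which is a Whitney decomposition~\cite{Whi}. As
in~\cite{KKA}, we measure errors entrywise, leave the innermost columns
unchanged, and use the dimension of the common boundary as a parameter.

The highlights of this article are as follows.
\begin{itemize}
\item The multipole expansion theorem is replaced by a few lines of calculus,
so that no result on special functions or approximation has to be quoted.
\item One construction, with one expansion order, serves for vertices, edges
and faces. No tolerance is divided among levels, and no errors are summed over
cubes.
\item Stopping this construction earlier improves the bounds of~\cite{H3D} for
edges and faces, again for uniformly located charges.
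\end{itemize}

\subsection{Main Result}

All cubes are closed and have edges parallel to the axes. The term
\emph{uniformly located} is made precise in Definition~\ref{def:unif}. It
covers the quasi-uniform distributions of~\cite{H3D} with constant $\mu=1$, and
uniform tensor grids with $\mu=27$.

\begin{tcolorbox}[colback=white,colframe=black!75,
title=\textbf{Rank bounds for the kernel $1/r$ in 3D}]
\begin{theorem}[{\cite[Theorem 1]{H3D}}]\label{thm:main}
Let $z_1,\dots,z_N$, $N\ge2$, be sources uniformly located with constant $\mu$
in a cube $B_1$ of side $l$. Let $w_1,\dots,w_M$ be any targets in a cube $B_2$,
distinct from the sources, and put $A_{ij}=1/|w_i-z_j|$. Suppose that one of the
following holds, and define $R$ and $S$ accordingly.
\begin{itemize}
\item $\dist(B_1,B_2)\ge l$: \ $R=1$ and $S=1$.
\item $B_1\cap B_2$ is a point (vertex sharing): \ $R=\log N$ and $S=N^{1/3}$.
\item $B_1\cap B_2$ is a segment (edge sharing): \ $R=N^{1/3}$ and $S=N^{1/3}$.
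\item $B_1\cap B_2$ is a rectangle (face sharing): \ $R=N^{2/3}$ and
$S=N^{1/3}$.
\end{itemize}
Then for all $\epsilon,Q>0$ there is $\tilde A\in\R^{M\times N}$ with
\[
\rank\tilde A\in
\Oh\!\left(\mu R\,\log^2\!\Big(2+\frac{SQ}{l\epsilon}\Big)\right)
\]
such that $|(Aq)_i-(\tilde Aq)_i|<\epsilon$ for every $i$ and every vector of
charges $q\in\R^N$ with $\sum_j|q_j|\le Q$. The implied constant is absolute.
\end{theorem}
\end{tcolorbox}

This contains the statement in~\cite{H3D}, which assumes $M\ge N$ and has the
larger values $S=N^{2/3}$ for an edge and $S=N$ for a face. The summand $2$
only keeps the logarithm away from zero; it can be dropped once
$SQ/(l\epsilon)\ge2$. Two distinct cubes in one level of an octree always fall
under one of the four cases.

\subsection{Outline of the article}

Section~\ref{sec:prelim} fixes the octree notation and evaluates the integral.
Section~\ref{sec:rank} proves Theorem~\ref{thm:main} and then draws two further
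consequences from the proof.

\section{Preliminaries}\label{sec:prelim}

\subsection{The tree and the distribution of sources}

Cutting $B_1$ repeatedly into eight equal children produces, at level $k$,
$8^k$ cubes of side $2^{-k}l$. Whenever a cube is cut, each of its sources is
handed to exactly one child that contains it. Thus every source belongs to one
cube in each level, even if it lies on an interface.

\begin{definition}\label{def:unif}
Let $\kappa=\lfloor\log_8N\rfloor$. The sources are \emph{uniformly located with
constant $\mu\ge1$} if at most $\mu$ of them belong to each cube of
level~$\kappa$.
\end{definition}

A quasi-uniform distribution in the sense of~\cite{H3D} has one source in each
such cube. For a tensor grid with $N=n^3$ points and spacing at least
$l/(n+1)$, we have $n+1\le2^{\kappa+1}$. The side of a cube of level $\kappa$ is
then at most two spacings, so we can take $\mu=27$. Randomly drawn sources are
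covered in Remark~\ref{rem:random}.

\subsection{The kernel as an average}

Write $\avg{f}=\frac1{2\pi}\int_0^{2\pi}f(\theta)\,d\theta$. For
$v=(v_1,v_2,v_3)\in\R^3$, put
\[
\zeta_\theta(v)=v_1+\ii\,(v_2\cos\theta+v_3\sin\theta).
\]
This is linear in $v$, and $|v_1|\le|\zeta_\theta(v)|\le|v|$. Replacing $\theta$
by $\theta+\pi$ turns it into its complex conjugate. We claim that
\begin{equation}\label{eq:avg}
\frac1{|v|}=\avg{\frac1{\zeta_\theta(v)}}\qquad\text{if }v_1>0.
\end{equation}
After a shift of $\theta$ we have $\zeta_\theta(v)=v_1+\ii c\cos\theta$, where
$c^2=v_2^2+v_3^2$. The imaginary parts at $\theta$ and $\theta+\pi$ cancel. With
$t=\tan\theta$, the average is therefore
\[
\frac2\pi\int_0^{\pi/2}\frac{v_1\,d\theta}{v_1^2+c^2\cos^2\theta}
=\frac2\pi\int_0^\infty\frac{v_1\,dt}{|v|^2+v_1^2t^2}=\frac1{|v|}.
\]

\section{Rank growth of the interactions in 3D}\label{sec:rank}

\subsection{Rank for a separated cube}

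Call a cube $C$ of side $s$ \emph{separated} if the projections of $C$ and
$B_2$ on some coordinate axis are at least $s/2$ apart. Put $\rho=\sqrt3/2<1$,
and let $\|\cdot\|_{\max}$ denote the largest absolute value of an entry.

\begin{lemma}\label{lem:sep}
Let $A_C$ consist of columns of $A$ whose sources lie in a separated cube $C$
of side $s$. For every integer $p\ge1$ there is a real matrix $\tilde A_C$ with
\[
\rank\tilde A_C\le p^2,\qquad \|A_C-\tilde A_C\|_{\max}\le\frac{2\rho^p}{s}.
\]
\end{lemma}

\begin{proof}
Put the origin at the center of $C$. Permute and reflect the axes so that every
target $x$ has $x_1\ge s$. Every source $y\in C$ has $y_1\le s/2$ and
$|y|\le\rho s$. Hence $a=\zeta_\theta(x)$ and $b=\zeta_\theta(y)$ satisfy
\[
|a|\ge s,\qquad |b|\le\rho s,\qquad |a-b|\ge x_1-y_1\ge s/2.
\]
By \eqref{eq:avg} and the finite geometric sum,
\begin{equation}\label{eq:geo}
\frac1{|x-y|}=\avg{\frac1{a-b}}
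=\sum_{k=0}^{p-1}\avg{\frac{b^k}{a^{k+1}}}+\avg{\frac{(b/a)^p}{a-b}}.
\end{equation}
The last term has modulus at most $2\rho^p/s$. Take the sum over $k$ as the
$(x,y)$ entry of $\tilde A_C$. It is real, because $\theta\mapsto\theta+\pi$
conjugates both $a$ and $b$.

Since $b$ is a linear combination of $e^{-\ii\theta}$, $1$ and $e^{\ii\theta}$,
we can write $b^k=\sum_{m=-k}^kc_{km}(y)\,e^{\ii m\theta}$. Then
\[
\avg{\frac{b^k}{a^{k+1}}}
=\sum_{m=-k}^{k}c_{km}(y)\avg{\frac{e^{\ii m\theta}}{\zeta_\theta(x)^{k+1}}}
\]
is a sum of $2k+1$ products of a function of $y$ and a function of $x$. A real
matrix has the same rank over $\R$ and over $\mathbb C$, so
$\rank\tilde A_C\le\sum_{k=0}^{p-1}(2k+1)=p^2$.
\end{proof}

\subsection{Rank of the off-diagonal blocks}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p$ be the least positive integer with $2SQ\rho^p<l\epsilon$, so that
$p\in\Oh\big(\log(2+SQ/(l\epsilon))\big)$. Since
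$|(Aq)_i-(\tilde Aq)_i|\le Q\|A-\tilde A\|_{\max}$, it suffices to find a real
$\tilde A$ with
\begin{equation}\label{eq:goal}
\|A-\tilde A\|_{\max}\le\frac{2S\rho^p}{l},\qquad
\rank\tilde A\in\Oh(\mu Rp^2).
\end{equation}

\textbf{Case (i)} (\emph{well-separated cubes}).
The square of $\dist(B_1,B_2)$ is the sum of the squares of the gaps along the
three axes. One gap is therefore at least $l/\sqrt3>l/2$, and
Lemma~\ref{lem:sep} with $C=B_1$ gives \eqref{eq:goal}.

\textbf{Case (ii)} (\emph{neighbors}).
Let $d\in\{0,1,2\}$ be the dimension of $B_1\cap B_2$. On $3-d$ of the axes the
projections of $B_1$ and $B_2$ share only an endpoint. We may therefore choose
coordinates in which
\[
B_1=[0,l]^3,\qquad B_2\subseteq(-\infty,0]^{3-d}\times\R^d.
\]
The cubes of level $k$ are $\prod_{\nu=1}^3[m_\nu s,(m_\nu+1)s]$, with
$s=2^{-k}l$ and integers $0\le m_\nu<2^k$. Call such a cube \emph{near} if
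$m_\nu=0$ for all $\nu\le3-d$. Level $k$ has $2^{dk}$ near cubes. All its other
cubes are separated, since $m_\nu\ge1$ with $\nu\le3-d$ leaves a gap of at least
$s$ on axis $\nu$.

Fix an integer $L\ge0$. Starting from $B_1$, cut every near cube of level less
than $L$ into its children, of which at most seven are not near. This divides
$B_1$ into the near cubes of level $L$ and at most $7\sum_{k<L}2^{dk}$ separated
cubes, each of side at least $2^{-L}l$. Let $N_L$ be the number of sources
belonging to the near cubes of level $L$. Form $\tilde A$ by keeping their
columns, and replacing the block of columns of each separated cube by its
approximation from Lemma~\ref{lem:sep}. The blocks have no column in common, so
\begin{equation}\label{eq:master}
\boxed{\;\|A-\tilde A\|_{\max}\le\frac{2^{L+1}\rho^p}{l},\qquad
\rank\tilde A\le N_L+7p^2\sum_{k=0}^{L-1}2^{dk}.\;}
\end{equation}
This holds for any positions of the sources in $B_1$.

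Now take $L=\kappa$. Then $2^L\le N^{1/3}=S$, which gives the error bound
in~\eqref{eq:goal}. By uniformity $N_\kappa\le\mu2^{d\kappa}$, so
\[
\rank\tilde A\le7\mu p^2\sum_{k=0}^{\kappa}2^{dk}\le
\begin{cases}
7\mu p^2\,(1+\log_8N),& d=0,\\
14\mu p^2N^{d/3},& d=1,2.
\end{cases}
\]
This is the rank bound in~\eqref{eq:goal}.
\end{proof}

\begin{remark}
Up to normalization, the coefficients $c_{km}$ are the classical solid
harmonics~\cite[Chapter 18]{WW}, and the sum in~\eqref{eq:geo} is the truncated
multipole expansion. The proof never computes them. It uses only that there are
$2k+1$ of them for each $k$.
\end{remark}

\subsection{Further consequences}

Nothing is gained by compressing a cube with fewer than $p^2$ sources; a cap of
this kind also appears in~\cite{SA}. Choosing $L$ in~\eqref{eq:master}
accordingly improves two of the four bounds.

\begin{corollary}\label{cor:sharp}
Under the hypotheses of Theorem~\ref{thm:main}, put
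$\Lambda=\log\big(2+N^{1/3}Q/(l\epsilon)\big)$. The same accuracy is attained
with rank $\Oh(\mu N^{1/3}\Lambda^{4/3})$ for edge-sharing cubes, and with rank
$\Oh(\mu N^{2/3}\Lambda^{2/3})$ for face-sharing cubes.
\end{corollary}

\begin{proof}
Let $d\in\{1,2\}$ and $p\in\Oh(\Lambda)$ be as above. If $N\le p^2$, take
$\tilde A=A$, whose rank is at most $N\le N^{d/3}p^{2-2d/3}$. Otherwise take
$L=\lfloor\log_8(N/p^2)\rfloor$ in~\eqref{eq:master}. Since $L\le\kappa$, the
error bound in~\eqref{eq:goal} still holds. At most
$\mu8^{\kappa-L}\le\mu N8^{-L}<8\mu p^2$ sources belong to each cube of level
$L$, and $\sum_{k<L}2^{dk}\le2^{dL}\le(N/p^2)^{d/3}$. Hence
\[
\rank\tilde A\le(8\mu+7)\,p^2\,2^{dL}\le15\mu\,N^{d/3}p^{2-2d/3}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:random}
Suppose instead that the sources are drawn independently from the uniform
distribution on $B_1$, as in~\cite{SA}. Case (i) is unaffected. In Case (ii),
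$N_\kappa$ is binomial with mean
$\lambda=N2^{d\kappa}8^{-\kappa}<8\cdot2^{d\kappa}$. By \eqref{eq:master}, the
error bound always holds, and the expected rank obeys Theorem~\ref{thm:main}
with $\mu=8$. Moreover, for $t=44p^22^{d\kappa}$, a union bound over sets of $t$
sources gives
\[
\Pr(N_\kappa\ge t)\le\frac{\lambda^t}{t!}
\le\Big(\frac{e\lambda}{t}\Big)^t\le2^{-t}.
\]
So the rank is at most $44p^2\sum_{k\le\kappa}2^{dk}\in\Oh(Rp^2)$ with
probability at least $1-2^{-44p^2}$.
\end{remark}

\section{Conclusions}

We proved the rank theorem of~\cite{H3D} for the kernel $1/r$ and uniformly
located sources using only elementary calculus and counting. The squared
logarithm counts the Fourier coefficients in a geometric sum, and the factor
$R$ counts the octree cubes along the common boundary. The distribution of the
sources enters the estimate~\eqref{eq:master} only through the number $N_L$,
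which is why the sharper edge and face bounds and the random case follow with
little extra work. The argument relies on the identity~\eqref{eq:avg} and is
specific to the Laplace kernel. For general kernels we refer to~\cite{KKA,SA}.

\end{document}
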